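# Rank-Deficient Signals on Nonuniform Linear Arrays: A Sharp Uniqueness Condition for Generic Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coupled Canonical Polyadic Decomposition (CPD) yields a uniqueness condition for Nonuniform Linear Arrays (NLAs) that requires linearly independent signals and sufficiently many shift-invariances. We remove both requirements in the noiseless model. Let $R$ sources with generic directions impinge on $I$ sensors at integer positions, let $0\le d<R$, and assume that $I\ge\max(R+2d+2,\,3d+4)$. We prove that the decomposition is unique for *every* set of nonzero signals of rank at least $R-d$ if and only if the sensor spacings have greatest common divisor one after the removal of any $d$ sensors. When complex generators are admitted, the sensor bound is optimal over this class of arrays for every $R\ge2$ and every $d$. We also give a necessary and sufficient condition for prescribed directions, an exact algorithm whose arithmetic cost is polynomial in the aperture for fixed $d$, and an extension to superimposed NLAs.**

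***Index Terms*—array processing, direction-of-arrival estimation, sparse array, coherent sources, uniqueness, generalized Vandermonde matrix.**

## I. Introduction

Direction-Of-Arrival (DOA) estimation with a linear array amounts to factorizing a data matrix as $\mathbf X=\mathbf A\mathbf S^T$, where the $R$ columns of $\mathbf A$ are Vandermonde vectors with missing entries. Sørensen and De Lathauwer linked this problem to the coupled CPD. Their main result [1, Prop. III.1] guarantees uniqueness under three conditions: $\mathbf S$ has full column rank, a compound matrix built from the shift-invariances of the array has full column rank, and two sensor positions are coprime. The first condition excludes coherent sources and records with fewer snapshots than sources. The second excludes nonredundant arrays.

Let the rank of $\mathbf S$ be $R-d$. The classical guarantee for arbitrary signals is $R+d<k$, where any $k$ distinct steering vectors are assumed to be linearly independent [2], [3]. A Uniform Linear Array (ULA) with $I$ sensors has $k=I$. Thinned arrays have ambiguities [4], [5], and $k$ can equal two however large $I$ is. Greatest common divisor (GCD) conditions for the rank of $\mathbf A$ are studied in [6], and an algebraic description of the ambiguity sets was recently given in [7]. Coupled CPD conditions that allow a rank-deficient common factor are available [8], but their use for NLAs again requires shift-invariances.

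Ambiguities matter less when the parameters are generic. For $d=0$, generic directions are identifiable if $R\le I-2$ and the sensor positions have GCD one. This follows from the general position theorem for curves [9]; see [10] for bounds of this type for structured matrix factorizations. Results on secant varieties [11], [12] apply to $d>0$, but they require the signals to be generic as well.

Our contribution is a condition for generic directions and *arbitrary* nonzero signals, which may even depend on the directions. Theorem III.2 shows that each unit of rank deficiency can be compensated by two sensors, with one additional sensor when the rank is one. The only remaining obstruction is arithmetic: the GCD condition has to survive the removal of $d$ sensors. Neither requirement can be relaxed in general. The case $d=0$ is the known result just mentioned. To our knowledge the theorem is new for every $d\ge1$.

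The proof adapts the classical method of bounding the rank of a web by repeated differentiation [13]. It combines this method with a known lemma on quadrics [14], [15], a minimal counterexample argument and a ramification argument for sparse polynomials.

Section II collects the algebraic tools. Section III presents the uniqueness conditions and shows that they are sharp. Section IV derives an algorithm, and Section V treats superimposed NLAs. All results concern exact data, and no numerical experiments are reported.

*Notation:* The sensor positions are integers $0=n_1<\dots<n_I$, and

$$\mathbf a(x)=[x^{n_1}\ \dots\ x^{n_I}]^T,\qquad x\in\mathbb C.$$

The $j$th derivative of $\mathbf a$ is $\mathbf a^{(j)}$. For a finite set $F\subset\mathbb C$, we write $\langle F\rangle$ for the span of $\{\mathbf a(x):x\in F\}$ and $\lambda(F)$ for its dimension. A *relation* is an identity $\sum_p c_p\mathbf a(p)=\mathbf 0$, and its *support* is $\{p:c_p\ne0\}$. The transcendence degree of $\mathbb Q(F)$ over $\mathbb Q$ is $\tau(F)$. We put

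$$\tau(P|F)=\tau(P\cup F)-\tau(F),\qquad \varepsilon(F)=\lambda(F)-\tau(F).$$

## II. Algebraic Prerequisites

### A. Generic generators

We call $x_1,\dots,x_R$ *generic* if they are algebraically independent over $\mathbb Q$. This holds for almost all tuples in $\mathbb C^R$ and for almost all tuples on the unit circle. Indeed, there are countably many nonzero polynomials over $\mathbb Q$, and in both cases each vanishes on a null set.

**Lemma II.1.** *Let $Z\subseteq\mathbb C^I$ be spanned by vectors with entries in a subfield $\Bbbk$ of $\mathbb C$. If $b_1,\dots,b_t$ are algebraically independent over $\Bbbk$, then*

$$\dim\big(Z+\langle\{b_1,\dots,b_t\}\rangle\big)=\min(I,\ \dim Z+t).$$

*Proof:* If $Z\neq\mathbb C^I$, a nonzero row vector $\mathbf f^T$ over $\Bbbk$ annihilates $Z$. The nonzero polynomial $\mathbf f^T\mathbf a(x)$ does not vanish at $b_1$, so $\mathbf a(b_1)\notin Z$. Adjoin $\mathbf a(b_1)$ to $Z$ and $b_1$ to $\Bbbk$, and repeat. ∎

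In particular, as long as $\lambda<I$, adding a point that increases $\tau$ also increases $\lambda$. Hence

$$0\le\varepsilon(F)\le\varepsilon(E)\quad\text{if }F\subseteq E\text{ and }\lambda(E)<I.\tag{1}$$

For $w\neq0$, direct differentiation gives

$$\operatorname{span}\{\mathbf a^{(j)}(w):0\le j<m\}=\big\{[u(n_i)w^{n_i}]_{i=1}^I:\ u\in\mathbb C[x],\ \deg u<m\big\}.\tag{2}$$

This space has dimension $\min(m,I)$.

### B. Derivations and rational functions

We use the following standard facts, see [16, Ch. VIII] and [17, Sec. IV.2].

**Theorem II.2.** *Let $\Bbbk$ be a subfield of $\mathbb C$.*

1. *Let $P\subset\mathbb C$ be finite and let $D_1,\dots,D_t$ be a basis of the derivations of $\Bbbk(P)$ that vanish on $\Bbbk$. Put $\mathbf v_p=[D_1p\ \dots\ D_tp]^T$. For $Q\subseteq P$, the rank of $(\mathbf v_p)_{p\in Q}$ is the transcendence degree of $\Bbbk(Q)$ over $\Bbbk$.*
2. *(Lüroth) Every subfield of $\Bbbk(x)$ that strictly contains $\Bbbk$ is of the form $\Bbbk(\varphi)$.*
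3. *(Riemann–Hurwitz) If $\Bbbk$ is algebraically closed and $\varphi\in\Bbbk(x)$ has degree $e\ge1$, then its local degrees $e_w$ satisfy $\sum_{w\in\Bbbk\cup\{\infty\}}(e_w-1)=2e-2$.*

### C. Separation by quadratic forms

The Rado–Horn theorem [18] states that a finite family of vectors can be partitioned into two linearly independent families if every subfamily has cardinality at most twice its rank. The following consequence is known [14], [15], and we recall its proof.

**Lemma II.3.** *Assume that $|Q|\le2\operatorname{rank}(\mathbf v_p)_{p\in Q}-1$ for every nonempty $Q\subseteq P$. Then, for every $p\in P$, some quadratic form vanishes at all vectors of the family except $\mathbf v_p$.*

*Proof:* Add a second copy of $\mathbf v_p$ and partition the enlarged family into two independent families. Each contains one copy of $\mathbf v_p$. For each of them choose a linear form that vanishes on all members except $\mathbf v_p$, and multiply the two forms. ∎

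## III. Uniqueness of the NLA Factorization with Rank-Deficient Signals

Consider $K$ snapshots

$$\mathbf X=\mathbf A\mathbf S^T=\sum_{r=1}^R\mathbf a(x_r)\mathbf s_r^T\in\mathbb C^{I\times K},\tag{3}$$

with distinct generators $\Gamma=\{x_1,\dots,x_R\}$. In the far-field narrowband model the generators lie on the unit circle. They determine the DOAs if the unit spacing is at most half a wavelength.

We call (3) *unique* if every representation of $\mathbf X$ by at most $R$ such terms consists of the pairs $(x_r,\mathbf s_r)$, up to order. The competing generators may be arbitrary complex numbers.

Fix $0\le d\le R-1$. A matrix $\mathbf S$ is *admissible* if it has no zero column and its rank is at least $R-d$. We say that $\mathbf A$ has *property* $U_d$ if (3) is unique for every $K$ and every admissible $\mathbf S$.

The *GCD margin* of the array is

$$\nu=\min_{e\ge2,\ \rho\in\mathbb Z}\ \big|\{i:\ n_i\not\equiv\rho\pmod e\}\big|.\tag{4}$$

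Thus $\nu>d$ means that the pairwise spacings still have GCD one after any $d$ sensors have been removed.

### A. Illustration

Consider first an array with one sensor at position $1$ and all others at even positions, so that $\nu=1$. The only nonzero entry of $\mathbf a(x)-\mathbf a(-x)$ is $2x$. Therefore

$$x_2\mathbf a(x_1)-x_1\mathbf a(x_2)=x_2\mathbf a(-x_1)-x_1\mathbf a(-x_2).$$

Two coherent sources with these amplitudes cannot be identified, no matter how many even sensors are added.

Consider next the positions

$$\{0,1,3,7,12,22,30\}.\tag{5}$$

All pairwise spacings are different, so [1, Prop. III.1] does not apply for $R>1$. No position is congruent to $2$ modulo $3$. Hence $\mathbf a(x),\mathbf a(\zeta x),\mathbf a(\zeta^2x)$ are linearly dependent for $\zeta=\exp(2\pi \mathrm i/3)$, and the bound of [2], [3] also stops at $R=1$.

However, this ambiguity replaces one source by *two* others, which increases the number of terms. We will see that, for generic sources, every relevant ambiguity has this feature. The array (5) has $\nu=3$. By Theorem III.2 it identifies two generic sources with any nonzero signals, and three generic sources with any nonzero signals of rank at least two.

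### B. Uniqueness conditions

An *exchange* is a nonempty finite set $Y\subset\mathbb C\setminus\Gamma$ with two properties: $\lambda(\Gamma\cup Y)\le R+d$, and some relation on $\Gamma\cup Y$ has at least $|Y|$ elements of $\Gamma$ in its support.

**Proposition III.1.** *For arbitrary distinct generators, $\mathbf A$ has property $U_d$ if and only if $\mathbf A$ has full column rank and there is no exchange.*

*Proof:* If the columns of $\mathbf A$ are dependent, one term of (3) can be eliminated. We therefore assume full column rank.

Let $\mathbf S$ be admissible and consider another representation with at most $R$ terms. Merge equal generators and delete zero terms. Let $\Gamma'$ be the resulting set of generators and put $Y=\Gamma'\setminus\Gamma$. If $Y$ is empty, the representations coincide because $\mathbf A$ has full column rank. Otherwise at least $|Y|$ elements of $\Gamma$ are absent from $\Gamma'$. Subtract the two representations and multiply by a vector $\mathbf g$ with $\mathbf s_r^T\mathbf g\ne0$ for all $r$. The support of the resulting relation contains all absent elements. Since $\langle\Gamma\rangle\cap\langle\Gamma'\rangle$ contains $\operatorname{range}(\mathbf X)$, we also have $\lambda(\Gamma\cup Y)\le2R-(R-d)$. Hence $Y$ is an exchange.

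Conversely, let $Y$ be an exchange that is minimal under inclusion, with relation $\sum c_p\mathbf a(p)=\mathbf 0$. Choose a set $T\subseteq\Gamma$ of $|Y|$ points of its support, and put $\Gamma'=(\Gamma\setminus T)\cup Y$. We claim that $\lambda(\Gamma')=R$. Otherwise some $y\in Y$ could be eliminated from the relation without changing the coefficients on $T$. The set $Y\setminus\{y\}$ would be nonempty, since $\mathbf A$ has full column rank, and would be a smaller exchange.

It follows that $W=\langle\Gamma\rangle\cap\langle\Gamma'\rangle$ has dimension at least $R-d$. It contains $\sum_{p\in T}c_p\mathbf a(p)$ and all $\mathbf a(p)$ with $p\in\Gamma\setminus T$. A matrix $\mathbf X$ with range $W$ therefore has the form (3) with admissible $\mathbf S$, and it has a second representation with generators $\Gamma'$. ∎

For $d=0$ this is the familiar MUSIC condition that $\operatorname{range}(\mathbf A)$ contains no further steering vector. Being necessary, it is implied by the hypotheses of [1, Prop. III.1]. Our main result decides from the sensor positions alone whether an exchange exists for generic generators.

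**Theorem III.2.** *Let $x_1,\dots,x_R$ be generic, let $0\le d\le R-1$, and assume that*

$$I\ge\max(R+2d+2,\ 3d+4).\tag{6}$$

*Then (3) is unique for every $\mathbf S$ without zero columns and of rank at least $R-d$ if and only if*

$$\nu>d.\tag{7}$$

In terms of the signal rank, (6) reads $I\ge3R-2\operatorname{rank}(\mathbf S)+2$ if the rank is at least two, and $I\ge3R+1$ if the rank is one.

### C. Proof of Theorem III.2

*1) From one relation to a bound on $I$:* Let $F$ and $P\neq\emptyset$ be disjoint finite sets such that

$$\sum_{p\in P}c_p\mathbf a(p)\in\langle F\rangle\quad\text{for some coefficients with all }c_p\ne0.\tag{8}$$

Define $\mathbf v_p$ as in Theorem II.2 with $\Bbbk=\mathbb Q(F)$. The family $(\mathbf v_p)_{p\in Q}$ then has rank $\tau(Q|F)$. Let $h_m$ be the dimension of the space of vectors $[G(\mathbf v_p)]_{p\in P}$, where $G$ runs over the forms of degree $m$. Note that $h_1=\tau(P|F)$.

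**Lemma III.3.** *If (8) holds, then*

$$I\le\lambda(F\cup P)+\sum_{m\ge1}(|P|-h_m).\tag{9}$$

*Proof:* The linear conditions in (8) are defined over the infinite field $\mathbb K=\mathbb Q(F\cup P)$, so we may take all coefficients in $\mathbb K$. Let $J_m\subseteq\mathbb K^I$ be spanned by the vectors $\mathbf a(b)$, $b\in F$, and $\mathbf a^{(j)}(p)$, $p\in P$, $0\le j\le m$. Then $\dim J_0=\lambda(F\cup P)$ and $J_{n_I}=\mathbb K^I$.

The derivations, applied entrywise, preserve the $\mathbb K$-span of $\{\mathbf a(b)\}_{b\in F}$ and satisfy $D_i\,\mathbf a^{(j)}(p)=(D_ip)\,\mathbf a^{(j+1)}(p)$. Applying $m$ of them to (8) gives

$$\sum_{p\in P}c_p\,(D_{i_1}p)\cdots(D_{i_m}p)\,\mathbf a^{(m)}(p)\in J_{m-1}.$$

Since all $c_p$ are nonzero, the $|P|$ vectors $\mathbf a^{(m)}(p)$ satisfy $h_m$ independent linear equations modulo $J_{m-1}$. Hence $\dim J_m-\dim J_{m-1}\le|P|-h_m$, and summation yields (9). ∎

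If a form of degree $m$ vanishes at all vectors of the family except $\mathbf v_p$, then so does a form of any higher degree. If such a form exists for every $p$, the terms of index $m$ and higher in (9) are thus zero.

*2) Relations with two moving points:* The next lemma is where the GCD margin enters.

**Lemma III.4.** *Assume that $\lambda(F)<I$ and $\lambda(F)+\varepsilon(F)\le I-3$. Let (8) hold for $P=\{p,p'\}$, where $p\ne p'$ are both transcendental over $\mathbb Q(F)$. Then $\nu\le\varepsilon(F)$.*

*Proof:* Let $\Bbbk$ be the algebraic closure of $\mathbb Q(F)$ in $\mathbb C$. Let $\Lambda$ be the space of polynomials $\mathbf f^T\mathbf a(x)$, $\mathbf f\in\Bbbk^I$, that vanish on $F$. Its dimension is $m=I-\lambda(F)\ge3$. With $t=\tau(F)$, the assumption becomes

$$2(m-1)+(t-1)\ge I.\tag{10}$$

By Lüroth's theorem, the ratios $f/g$ of nonzero elements of $\Lambda$ generate a field $\Bbbk(\varphi)$. Evaluation at $p$ and evaluation at $p'$ are field embeddings of $\Bbbk(x)$ into $\mathbb C$. By (8) they agree on all these ratios. Hence $\varphi(p)=\varphi(p')$, and $\varphi$ has degree $e\ge2$.

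At any $w\in\Bbbk$, the nonzero elements of $\Lambda$ have exactly $m$ different orders of vanishing. Their differences are multiples of the local degree $e_w$ of $\varphi$. Suppose that $e_w\ge2$ for some $w\in\Bbbk\setminus\{0\}$. Then a nonzero $f\in\Lambda$ vanishes to order at least $2(m-1)$ at $w$. It also vanishes on $F$, which contains at least $t-1$ points that are algebraically independent over $\mathbb Q(w)$. By (2), Lemma II.1 and (10), its coefficient vector annihilates $\mathbb C^I$, a contradiction.

Thus $\varphi$ is ramified only at $0$ and $\infty$. The Riemann–Hurwitz formula forces $e_0=e_\infty=e$, so that $\Bbbk(\varphi)=\Bbbk(x^e)$. Write $f_\rho$ for the part of $f$ with exponents congruent to $\rho$ modulo $e$. For nonzero $f,g\in\Lambda$ we obtain $f_\rho=(f/g)g_\rho$. Consequently the same residues occur in all nonzero elements of $\Lambda$. For each such residue the map $f\mapsto f_\rho$ is injective, so its class contains at least $m$ sensors.

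Suppose that two different residues $\rho,\rho'$ occur, and let $\zeta$ be a primitive $e$th root of unity. Choose nonzero $f,g\in\Lambda$ such that $f/g$ vanishes to order at least $m-1$ at $1$. Since $f/g$ is a function of $x^e$, the polynomial $f$ vanishes to order at least $m-1$ at both $1$ and $\zeta$. By (2), its coefficient vector annihilates all vectors

$$[u(n_i)+\zeta^{n_i}v(n_i)]_{i=1}^I,\qquad\deg u,\deg v<m-1.$$

If such a vector is zero, then $u+\zeta^\rho v$ and $u+\zeta^{\rho'}v$ each have at least $m$ roots, and so $u=v=0$. These vectors therefore form a space of dimension $2(m-1)$ that is defined over $\mathbb Q(\zeta)$. Since $f$ also vanishes on $F$, Lemma II.1 and (10) again give the contradiction $f=0$.

Hence only one residue $\rho$ occurs. The coordinate vectors of the sensors outside this class are annihilated by $\Lambda$, so they belong to $\langle F\rangle$. There are at least $\nu$ of them, and they are defined over $\mathbb Q$. Lemma II.1 gives $\min(I,\nu+t)\le\lambda(F)<I$, that is, $\nu\le\varepsilon(F)$. ∎

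*3) Reduction to a minimal relation:* We now show that a relation has more than twice as many points as degrees of freedom.

**Lemma III.5.** *Assume (6) and (7). Let $E\subset\mathbb C$ be finite with $\lambda(E)\le R+d$ and $\tau(E)\ge R$. Then the support $P$ of every nonzero relation on $E$ satisfies $|P|>2\tau(P)$.*

*Proof:* By (1), every $F\subseteq E$ satisfies $0\le\varepsilon(F)\le d$. Call a pair $(F,P)$ of disjoint subsets of $E$ *critical* if $P\neq\emptyset$, (8) holds, and $|P|\le2\tau(P|F)$. A counterexample to the lemma gives a critical pair with $F=\emptyset$. Choose a critical pair with $|P|$ minimal and, subject to this, $|F|$ minimal. Put $q=\tau(P|F)$.

We have $|P|\ge2$, because a single point that satisfies (8) is algebraic over $\mathbb Q(F)$. Let $Q$ be a nonempty proper subset of $P$. The pair $(F\cup Q,P\setminus Q)$ satisfies (8) but is not critical. Hence $|P|-|Q|>2(q-\tau(Q|F))$, or

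$$|Q|-2\tau(Q|F)<|P|-2q\le0.$$

Taking singletons shows that every $p\in P$ is transcendental over $\mathbb Q(F)$ and that $|P|=2q$. Moreover,

$$|Q|\le2\tau(Q|F)-1\quad\text{for }\emptyset\ne Q\subsetneq P.\tag{11}$$

By (11) and the minimality of $P$, no nonempty proper subset of $P$ satisfies (8). The dependence among the $\mathbf a(p)$ modulo $\langle F\rangle$ is therefore unique up to scaling. Thus $\lambda(F\cup P)=\lambda(F)+2q-1$ and

$$\varepsilon(F)+q-1=\varepsilon(F\cup P)\le d.\tag{12}$$

Removing a point from $F$ cannot decrease $\tau(P|F)$. The minimality of $F$ hence implies that the vectors $\mathbf a(b)$, $b\in F$, are linearly independent and that each is needed in (8).

If $q=1$, then $\lambda(F)+\varepsilon(F)\le(R+d-1)+d\le I-3$. Lemma III.4 gives $\nu\le d$, contradicting (7).

Let $q\ge2$. By (11), Lemma II.3 applies to $P\setminus\{p'\}$ for every $p'\in P$, so $h_2\ge|P|-1$. Also by (11), any two vectors $\mathbf v_p,\mathbf v_{p'}$ are linearly independent. Take the quadratic form that singles out $p$ in $P\setminus\{p'\}$, and multiply it by a linear form that vanishes at $\mathbf v_{p'}$ but not at $\mathbf v_p$. This cubic form singles out $p$ in $P$. Lemma III.3 now yields

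$$I\le\lambda(F\cup P)+q+1.\tag{13}$$

There are three cases.

*(a) $F=\emptyset$.* Then (12) and (13) give $I\le3q\le3d+3$, contradicting (6).

*(b) $\varepsilon(F)\ge1$.* Then $q\le d$ by (12), and (13) gives $I\le R+2d+1$, contradicting (6).

*(c) $F\ne\emptyset$ and $\varepsilon(F)=0$.* Now $\tau(F)=\lambda(F)=|F|$. Pick $b\in F$ and put $F'=F\setminus\{b\}$ and $P'=P\cup\{b\}$. This pair satisfies (8), and $\tau(P'|F')=q+1$. We check that $|Q|\le2\tau(Q|F')-1$ for every nonempty $Q\subseteq P'$.

- If $b\in Q$, then $\tau(Q|F')=1+\tau(Q\setminus\{b\}|F)\ge1+(|Q|-1)/2$.
- If $Q\subsetneq P$, use (11) and $\tau(Q|F')\ge\tau(Q|F)$.
- If $Q=P$, note that $\mathbf a(b)\in\langle F'\cup P\rangle$. By Lemma II.1, $b$ is algebraic over $\mathbb Q(F'\cup P)$, so $\tau(P|F')=q+1$.

By Lemma II.3, only the term $m=1$ remains in (9) for the pair $(F',P')$. Hence

$$I\le\lambda(F\cup P)+(2q+1)-(q+1)\le R+d+q\le R+2d+1,$$

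which again contradicts (6). ∎

*Proof of Theorem III.2:* By Lemma II.1, $\mathbf A$ has full column rank. Assume (7), and suppose that $Y$ is an exchange. The support $P$ of its relation satisfies

$$|P|\le|P\cap\Gamma|+|Y|\le2|P\cap\Gamma|\le2\tau(P).$$

This contradicts Lemma III.5 with $E=\Gamma\cup Y$. Proposition III.1 gives property $U_d$.

Conversely, let $\nu\le d$, let $(e,\rho)$ attain the minimum in (4), and let $\zeta$ be a primitive $e$th root of unity. The $\nu+1$ vectors

$$\mathbf a(\zeta x_r)-\zeta^\rho\mathbf a(x_r),\qquad 1\le r\le\nu+1,$$

are supported on the same $\nu$ sensors, so they are linearly dependent. Let $Y$ consist of the points $\zeta x_r$ that occur in one such dependence. By genericity $Y$ is disjoint from $\Gamma$, and $\lambda(\Gamma\cup Y)\le R+\nu$. Thus $Y$ is an exchange and $U_d$ fails. ∎

If the sources lie on the unit circle, so do the competing generators in the last step. The equivalence in Theorem III.2 therefore also holds when all generators are restricted to the unit circle.

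As an example, consider the 15-element array of [1, Sec. III-C], with positions

$$\{0,2,4,6,8,11,14,21,28,31,41,46,51,62,76\}.$$

The generic bound obtained there is $R\le7$ for linearly independent signals. This array has $\nu=5$, so Theorem III.2 gives $R\le13-2d$ for $d=0,1,2,3$. In particular, seven generic sources remain identifiable for all nonzero signals of rank four. The coprime pair required in [1] is not needed either: the array $\{0,6,10,15\}$ has none, yet $\nu=1$.

### D. Sharpness of the sensor bound

Particular arrays may need fewer sensors than (6). For a ULA, $I\ge R+d+1$ suffices. For the whole class (7), however, the bound is optimal.

**Proposition III.6.** *Let $R\ge2$ and $0\le d\le R-1$.*

1. *There is an array with $\nu>d$ and $I=\max(R+2d+2,3d+4)-1$ for which $U_d$ fails for all generic generators.*
2. *If $R$ is odd, there is an array with $\nu>d$ and $I=R+2d+1$ for which $U_d$ fails on a nonempty open set of unit-circle generators, with competing generators on the unit circle.*

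*Proof:* 1) Take the $R+2d+1$ positions

$$\{0,\dots,R+d-1\}\cup\{2R,\dots,2R+d\},$$

and add the position $4R$ if $d=R-1$. Adjacent sensors belong to different residue classes, so

$$\nu\ge\lfloor(R+d)/2\rfloor+\lfloor(d+1)/2\rfloor>d.$$

Let $g$ be the remainder of $x^{2R}$ modulo $\prod_r(x-x_r)$, and put $f=x^{2R}-g$. If the $x_r$ are distinct $2R$th roots of unity, then $f=x^{2R}-1$. The discriminant of $f$ is therefore a nonzero polynomial in $x_1,\dots,x_R$ with rational coefficients. For generic generators, $f$ thus has $2R$ distinct roots $\Gamma\cup Y$.

The polynomials $f,xf,\dots,x^df$ use only sensor positions as exponents. If $d=R-1$, so does $x^{2R}f$. Their coefficient vectors are independent and annihilate $\langle\Gamma\cup Y\rangle$. In both cases it follows that $\lambda(\Gamma\cup Y)\le R+d<2R$. Any $R+d$ of the steering vectors are independent, because the array contains a ULA of that length. Hence every root is in the support of some relation, and a suitable combination of these relations has full support. Thus $Y$ is an exchange.

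2) Put $\alpha=(R-1)/2\ge1$ and take the positions

$$\{0,\dots,\alpha+d\}\cup\{2R-\alpha,\dots,2R+d\}.$$

Here $\nu\ge2\lfloor(d+2)/2\rfloor>d$. The real trigonometric polynomials $H(\theta)$ with frequencies $R-\alpha,\dots,R$ form a space of dimension $R+1$. Only multiples of $H_0=\sin R\theta$ vanish at all $2R$ zeros of $H_0$. We can therefore select $R$ of these zeros at which the evaluations are independent.

For any $\theta_1,\dots,\theta_R$ close to the selected zeros, some $H$ close to $H_0$ vanishes at these angles, and it has $R$ further simple real zeros. Define the polynomial $f$ by $f(\exp(\mathrm i\theta))=\exp(\mathrm iR\theta)H(\theta)$. Its roots $\Gamma\cup Y$ lie on the unit circle, and $f,\dots,x^df$ again show that $\lambda(\Gamma\cup Y)\le R+d$.

The positions occupy exactly $R+d<2R$ residue classes modulo $2R$. At $H_0$ the rank is therefore exactly $R+d$, and a missing class provides a relation with full support. Near $H_0$ the rank is constant, so such a relation persists. Hence $Y$ is an exchange. ∎

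For $d=R-1$, the first array is the sumset $B+B$ of $B=\{0,\dots,R-1,2R\}$. It has $3|B|-3$ elements and is a monomial analogue of a bicanonical curve. This explains the additional sensor required for signals of rank one.

## IV. Algorithm for Rank-Deficient NLA Processing

Property $U_d$ has a constructive interpretation. We use the test on several steering vectors at once that underlies MUSIC variants for coherent sources [19], [20]. The point is that, when tuples are examined in order of size, the test has no false solutions, even on an ambiguous array.

*a) Step 1: Projection:* Let $G$ be the set of generators found so far. Let $\boldsymbol\Pi_1$ and $\boldsymbol\Pi_2$ be the orthogonal projectors onto the orthogonal complements of $\langle G\rangle$ and $\langle G\rangle+\operatorname{range}(\mathbf X)$, respectively.

*b) Step 2: Rooting:* For $s=1,2,\dots$, look for $\mathbf B=[\mathbf a(y_1)\ \dots\ \mathbf a(y_s)]$ such that

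$$\det(\mathbf B^H\boldsymbol\Pi_1\mathbf B)\ne0,\qquad\det(\mathbf B^H\boldsymbol\Pi_2\mathbf B)=0.\tag{14}$$

*c) Summary:* The procedure requires neither $R$ nor $d$.

> **Algorithm 1** Recovery of a rank-deficient NLA factorization.
>
> **Input:** $\mathbf X$ of the form (3).
> 1. Set $G=\emptyset$.
> 2. While $\operatorname{range}(\mathbf X)\not\subseteq\langle G\rangle$, find a solution of (14) with the smallest possible $s$ and add $y_1,\dots,y_s$ to $G$.
> 3. Build $\mathbf A$ from $G$ and set $\mathbf S^T=\mathbf A^\dagger\mathbf X$.
>
> **Output:** $G$ and $\mathbf S$.

**Proposition IV.1.** *If $\mathbf A$ has property $U_d$ and $\mathbf S$ is admissible, then Algorithm 1 returns the decomposition (3), and every search ends with $s\le d+1$.*

*Proof:* Assume inductively that $G\subsetneq\Gamma$. Among the vectors of $\operatorname{range}(\mathbf S^T)$ that are not supported on $G$, let $q$ be the smallest number of nonzero entries outside $G$. The $R-|G|$ columns of $\mathbf S$ outside $G$ have rank at least $\max(1,R-|G|-d)$, so Gaussian elimination gives $q\le d+1$. The corresponding $q$ generators solve (14). Hence $s\le q$.

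Let $Y$ be the solution found. By (14), a vector $\mathbf A\mathbf c$ with $\mathbf c\in\operatorname{range}(\mathbf S^T)$ lies in $\langle G\cup Y\rangle$ but not in $\langle G\rangle$. The vector $\mathbf c$ has at least $q\ge s$ nonzero entries outside $G$. Suppose that $Y'=Y\setminus\Gamma$ has $n\ge1$ elements. Equating the two expansions of $\mathbf A\mathbf c$ gives a relation on $\Gamma\cup Y'$ whose support contains at least $s-(s-n)=n$ sources. Moreover, $\lambda(\Gamma\cup Y')\le R+n-1\le R+d$. Thus $Y'$ is an exchange, contrary to Proposition III.1.

Every iteration therefore adds only true generators. Since $\mathbf S$ has no zero column, the loop stops exactly when $G=\Gamma$. ∎

System (14) consists of two real polynomials of degree at most $2sn_I$ in $2s$ real variables. For a fixed number of polynomials of degree $D$ in $v$ variables, sample points of all realizable sign conditions can be computed in $D^{O(v)}$ arithmetic operations [21, Ch. 13]. Algorithm 1 thus requires $n_I^{O(d+1)}$ exact arithmetic operations and univariate rootings. For $d=0$ it reduces to a rooting form of MUSIC.

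## V. Extension to the Multidimensional Case

As in [1], consider $M$ superimposed NLAs, such as the arms of an L-shaped array:

$$\mathbf X_{(j)}=\sum_{r=1}^R\mathbf a_{(j)}(x_{r,j})\,\mathbf s_r^T,\qquad j=1,\dots,M.\tag{15}$$

Arm $j$ has $I^{(j)}$ sensors, starting at position zero, and GCD margin $\nu_j$. Uniqueness now includes the pairing of the generators across the arms. Because the arms share $\mathbf S$, only one of them needs a length that grows with $R$ when $d$ is fixed.

**Proposition V.1.** *Assume that the generators of each arm are generic, that $\nu_j>d$ and $I^{(j)}\ge3d+4$ for all $j$, and that $I^{(1)}\ge R+2d+2$. Then (15) is unique for every admissible $\mathbf S$ with pairwise distinct columns.*

*Proof:* Consider a representation with at most $R$ terms and generators $y_{r,j}$. Theorem III.2 for the first arm shows that it has $R$ terms and that, after reordering, it has the signals $\mathbf s_r$ and the generators $y_{r,1}=x_{r,1}$.

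Fix another arm and omit its index. The matrix $\boldsymbol\Delta$ with columns $\mathbf a(x_r)-\mathbf a(y_r)$ satisfies $\boldsymbol\Delta\mathbf S^T=\mathbf 0$, so its rank is at most $d$. Its kernel is spanned by vectors $\mathbf c$ of minimal support $C$, for which $|C|\le d+1$ and

$$\sum_{r\in C}c_r\mathbf a(x_r)=\sum_{r\in C}c_r\mathbf a(y_r).$$

Apply Theorem III.2 to this single snapshot, with $|C|$ sources and deficiency $|C|-1$. It shows that $(y_r,c_r)_{r\in C}$ is a permutation of $(x_r,c_r)_{r\in C}$.

Since $\mathbf S$ has no zero column, the sets $C$ cover all indices. Hence $y_r=x_{\pi(r)}$ for a permutation $\pi$, and every kernel vector satisfies $c_{\pi(r)}=c_r$. In particular $\mathbf s_{\pi(r)}=\mathbf s_r$, so $\pi$ is the identity. ∎

Proportional signals are allowed in Proposition V.1. Equal signals must be excluded when $M\ge2$, since their generators can be swapped within one arm. The proposition complements [1, Prop. V.1], which requires $d=0$ but lets several short arms determine $\mathbf S$ jointly.

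## VI. Conclusion

For generic directions, uniqueness of the NLA factorization requires neither linearly independent signals nor shift-invariances nor an ambiguity-free array. Once $I\ge\max(R+2d+2,3d+4)$, it holds for all nonzero signals of rank at least $R-d$ precisely when the GCD condition survives the removal of $d$ sensors. For complex generators this sensor bound is optimal over the class of arrays considered.

The decomposition can be computed exactly by solving systems in at most $d+1$ complex unknowns. Stability under noise, and an algorithm whose cost is also polynomial in $d$, are not addressed here.

## References

[1] M. Sørensen and L. De Lathauwer, "Multiple invariance ESPRIT for nonuniform linear arrays: A coupled canonical polyadic decomposition approach," *IEEE Trans. Signal Process.*, vol. 64, no. 14, 2016.

[2] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, 1989.

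[3] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[4] A. Manikas and C. Proukakis, "Modeling and estimation of ambiguities in linear arrays," *IEEE Trans. Signal Process.*, vol. 46, no. 8, 1998.

[5] F. Matter, T. Fischer, M. Pesavento, and M. E. Pfetsch, "Ambiguities in direction-of-arrival estimation with linear arrays," arXiv:2110.10756.

[6] P.-C. Chen and P. P. Vaidyanathan, "Rank properties of manifold matrices of sparse arrays," in *Proc. Asilomar Conf.*, 2021.

[7] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

[8] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms — Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 2, 2015.

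[9] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Vol. I*. Springer, 1985.

[10] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173.

[11] E. Ballico, A. Bernardi, M. V. Catalisano, and L. Chiantini, "Grassmann secants, identifiability, and linear systems of tensors," arXiv:1110.6367.

[12] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," arXiv:2210.13524.

[13] S. S. Chern and P. A. Griffiths, "Abel's theorem and webs," *Jahresber. Deutsch. Math.-Verein.*, vol. 80, 1978.

[14] D. Eisenbud and J.-H. Koh, "Remarks on points in a projective space," in *Commutative Algebra*, MSRI Publ. 15. Springer, 1989.

[15] U. Nagel and B. Trok, "Segre's regularity bound for fat point schemes," *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, vol. 20, 2020.

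[16] S. Lang, *Algebra*, 3rd ed. Springer, 2002.

[17] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[18] A. Horn, "A characterization of unions of linearly independent sets," *J. London Math. Soc.*, vol. 30, 1955.

[19] M. Zoltowski and F. Haber, "A vector space approach to direction finding in a coherent multipath environment," *IEEE Trans. Antennas Propag.*, vol. 34, no. 9, 1986.

[20] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[21] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
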